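\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cL}{\mathcal{L}_n}
\newcommand{\cM}{\mathcal{M}_n}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\thr}[1]{[\![#1]\!]}

\begin{document}

\title{Doubly Robust Difference-in-Differences\\ When One Working Model Is Arbitrary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

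\begin{abstract}
This article studies doubly robust inference on the average treatment effect on the treated in difference-in-differences designs when one working model has no prescribed structure. We assume overlap and bounded outcomes. Take any model for treatment assignment, and any estimator that is valid in it whatever the outcome regression. Take also a linear outcome model with $k=o(n/\log^2n)$ regressors and leverage $O(k)$. Using the estimator as a black box, and $o(n)$ extra observations, we construct an estimator that attains the black box's rate (up to $n^{-1/2}$) if the assignment model is correct, and the rate $n^{-1/2}$ if the linear model is correct. Both guarantees are uniform and hold at any fixed confidence level. If the black box has a standard asymptotic expansion with estimable components, a single Wald interval is valid under either model, and the estimator is efficient when both hold. At the level of rates, a fixed-dimensional propensity score model can likewise be paired with any outcome model. The two models cannot both be arbitrary. For a known covariate distribution, we give two models that each permit $\sqrt n$-consistent estimation while their union does not.
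\end{abstract}

\section{Introduction}

Difference-in-differences (DID) studies often rely on trends being parallel only among units with the same covariates. The researcher must then adjust for those covariates, through a model for the outcome trend of the comparison group or through a model for treatment assignment. Sant'Anna and Zhao (2020), henceforth SZ, show that there is no need to choose between the two. With a linear outcome model and a logistic propensity score, both of fixed dimension, their Theorems 2 and 3 give estimators of the average treatment effect on the treated (ATT) that are doubly robust (DR) for inference. One standard error is valid if either model is correct, and the efficiency bound is attained if all working models are.

This article asks which working models can be combined in this way. There is an obvious necessary condition: the ATT must be estimable in each model on its own. We investigate when that condition is also sufficient. All our statements are uniform over the models. Uniformity is what makes the question difficult, because a misspecification that no test can detect may still cause a bias much larger than $n^{-1/2}$.

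Our first result is that the necessary condition is sufficient when the outcome model is linear. We assume overlap, bounded outcomes, and $k=o(n/\log^2n)$ regressors with leverage $O(k)$. The logistic model of SZ may then be replaced by \emph{any} assignment model. Every rate of convergence, up to $n^{-1/2}$, that is attainable in that model alone remains attainable when only one of the two models is known to hold, at the cost of $o(n)$ extra observations (Theorem \ref{th:rate}). We assume no sparsity, smoothness or entropy bound, and no rate for estimating the propensity score. The singly robust estimator is used as a black box, and it may behave in any way when its model is false.

Second, suppose the black box has an asymptotic expansion of the usual form, with components that can be estimated consistently. Then the conclusions of SZ carry over: a single Wald interval is valid under either model, and the estimator is efficient when both hold (Theorem \ref{th:wald}). Both results extend to repeated cross sections. We also reverse the roles of the models. A propensity score model that can be estimated at the parametric rate can be paired with any outcome model, losing only a constant factor in sample size (Theorem \ref{th:reverse}).

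Third, the necessary condition is not sufficient in general. For a known covariate distribution, we construct two models in each of which the ATT is estimable at rate $n^{-1/2}$, while no estimator is accurate to order $n^{-13/28-c}$ on their union, for any $c>0$ (Theorem \ref{th:lower}). The outcome model in this example is a finite set of log-cardinality $o(\sqrt n)$. Linearity in Theorem \ref{th:rate} therefore cannot be replaced by small entropy, even though that theorem allows almost $n$ parameters.

\textbf{Related literature:} SZ build on Vermeulen and Vansteelandt (2015). Later work extends DR inference to other specific structures. Tan (2020), Smucler, Rotnitzky and Robins (2019), and Liu, Wang and Wang (2023) treat sparse generalized linear models; see Ning, Peng and Tao (2020) for high-dimensional DID. Chen, Liu and Mukherjee (2024) treat dense generalized linear models, mainly under Gaussian designs. Benkeser et al.\ (2017), Bonvini et al.\ (2024), and van der Laan, Luedtke and Carone (2024) allow flexible learners. For inference with one inconsistent learner, they require the other to converge faster than $n^{-1/4}$, together with smoothness or orthogonality conditions on the estimation errors.

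The strongest results we know for general function classes are those of Gu, Yin, Cai and Fan (2026), Gu (2026), and Hu and Simchi-Levi (2026). They give sharp rates, chiefly for the partially linear model, in terms of the approximation errors and critical radii of the classes. With one nuisance function unrestricted, these rates reach $n^{-1/2}$ only if the other class has critical radius $O(n^{-1/4})$. Our hypothesis on the arbitrary model is instead the necessary one. It covers every singly robust estimator, including those for models in which the propensity score cannot be learned at rate $n^{-1/4}$ (Remark \ref{rem:slow}). Cai and Low (2004) study unions of convex models for linear functionals in Gaussian noise.

Several of our tools are borrowed. The estimator applies a Monte Carlo test (Dwass, 1957) to a contrast of the type in Hausman (1978). The closest precedent is Shah and B\"uhlmann (2018), who calibrate an arbitrary learner on residuals by simulation in order to test a linear model. Their calibration is exact under Gaussian errors. We need residuals whose law can be simulated under unknown, heteroskedastic errors, and which also form a legitimate input for the black box when the linear model is false. We obtain them from a randomized regression that forgets the true coefficient, analyzed by the contraction method for iterated random functions (Diaconis and Freedman, 1999). The lower bound compares two mixtures, as in Robins et al.\ (2009), and uses the soft-covering argument of Wyner (1975); see also Cuff (2013).

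\textbf{Organization of the paper:} Section \ref{sec:did} describes the framework. Section \ref{sec:est} presents the estimators and their properties. Section \ref{sec:two} treats two arbitrary working models, and Section \ref{sec:end} concludes. The appendices contain all proofs.

\section{Difference-in-differences}\label{sec:did}

\subsection{Background}

With panel data we observe iid copies of $(\Delta Y,D,X)$. Here $\Delta Y$ is the change in the outcome between the two periods, $D$ indicates treatment, and $X$ is a vector of covariates. Write
\[
p(X)=\PP(D=1\mid X),\qquad \omega(X)=\frac{p(X)}{1-p(X)},\qquad m(X)=\E[\Delta Y\mid D=0,X].
\]
For any variable $U$ and function $v$, define
\begin{equation}\label{eq:tau}
\tau(U)=\frac{\E\big[D\,(U-\E[U\mid D=0,X])\big]}{\E[D]},\qquad
\varphi(U;v)=\frac{\{D-(1-D)v(X)\}U-D\,\tau(U)}{\E[D]} .
\end{equation}
Both are linear in $U$, and $\tau(U)=0$ if $U$ is a function of $X$. Under conditional parallel trends, the ATT equals $\tau=\tau(\Delta Y)$, and we take this functional as the target. Its efficient influence function is $\eta^e=\varphi(\Delta Y-m(X);\omega)$ (SZ, Proposition 1).

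We write $\En$ for a sample mean, $|\cdot|$ for the Euclidean norm, $\|f\|^2=\E[f(X)^2]$ and $\|f\|_n^2=\En[f(X)^2]$. The number $x$ clipped to $[-c,c]$ is $[x]_c$. Distributions and models may change with $n$, and the symbols $o_p$ and $O_p$ are uniform over the model under discussion. Fix $\eps\in(0,1/5]$.

\begin{assumption}\label{as:basic}
$\PP(D=1)\ge\eps$, $p(X)\le1-\eps$ and $|\Delta Y|\le1$ almost surely.
\end{assumption}

Any known bound on the outcome can be rescaled to one. SZ do not require bounded outcomes, so in this respect our setting is narrower than theirs.

\subsection{Working models}

Let $H=h(X)\in\mathbb R^k$ be a known vector of regressors.

\begin{assumption}\label{as:lev}
$\Sigma=\E[(1-D)HH']$ is invertible and $H'\Sigma^{-1}H\le\kappa_n$ almost surely, where $\kappa_n\log^2n=o(n)$.
\end{assumption}

Necessarily $\kappa_n\ge k$. In the usual case $\kappa_n=O(k)$, the condition is $k=o(n/\log^2n)$.

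The \emph{linear outcome model} $\cL$ consists of the laws that satisfy Assumptions \ref{as:basic}--\ref{as:lev} and $m(X)=H'\beta$ for some $\beta$. An \emph{assignment model} is an arbitrary set $\mathcal A_n$ of laws of $(D,X)$. It may restrict the propensity score, the covariate distribution, or both. Let $\cM$ consist of the laws that satisfy Assumptions \ref{as:basic}--\ref{as:lev} and whose $(D,X)$-marginal belongs to $\mathcal A_n$. The outcome regression is unrestricted in $\cM$. Double robustness means validity on $\cL\cup\cM$.

A rate $r_n$ is \emph{attainable} on a model if, for each $\alpha>0$, there are a constant $C$ and possibly randomized estimators with
\[
\limsup_n\ \sup_P\ P\big(|\wh\tau-\tau|>Cr_n\big)\le\alpha .
\]
Equivalently, there are uniformly valid confidence intervals of length $O(r_n)$ at every level.

\section{Estimation and inference}\label{sec:est}

\subsection{An arbitrary assignment model when panel data are available}

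Let $\wh\tau^B$ be an estimator intended for $\cM$, based on $n$ observations. We write $\wh\tau^B(U)$ for its value on the data $(U_i,D_i,X_i)_{i\le n}$.

The idea is to run $\wh\tau^B$ on residuals from the linear model and compare the result with a weighting estimator. If the linear model holds, the law of the discrepancy can be simulated, however badly the black box behaves. If the assignment model holds, the simulated discrepancies are small. We therefore correct the weighting estimator only when the real discrepancy exceeds all the simulated ones.

Besides the main sample of size $n$, we use a pilot sample of $J=\lceil\log n\rceil$ batches of $b$ observations each. We require $\kappa_n\log n=o(b)$ and $b\log n=o(n)$, which hold for $b=\lceil\sqrt{n\kappa_n}\rceil$. Thus the pilot has size $o(n)$, and $\En$ always refers to the main sample. Let $I_j$ be the set of comparison units in batch $j$, and put
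\[
a_i=\Big(\sum_{l\in I_j}H_lH_l'\Big)^{-1}H_i,\qquad i\in I_j .
\]
The inverse of a singular matrix, and a ratio with denominator zero, are set to zero. For $|u|\le1$ let $f_u(y)=(1+uy)/2$. This is a density on $[-1,1]$ with mean $u/3$. Fix an integer $L\ge1$.

\medskip\noindent\emph{Step 1: real residuals.} Start from $\beta_0=0$. For $j=1,\dots,J$, draw
\begin{equation}\label{eq:real}
U_i\sim f_{(\Delta Y_i-[H_i'\beta_{j-1}]_2)/3}\quad(i\in I_j),\qquad\text{and set}\quad \beta_j=\beta_{j-1}+9\sum_{i\in I_j}a_iU_i .
\end{equation}
Let $\wt m(X)=[H'\beta_J]_2$ and $R=\Delta Y-\wt m(X)$. In the main sample, set $S_i=0$ for treated units. For comparison units, draw $S_i\in\{-1,1\}$ with mean $R_i/3$.

\medskip\noindent\emph{Step 2: simulated residuals.} This step uses no outcomes. Start from $\delta^*_0=0$. For $j=1,\dots,J$, draw
\begin{equation}\label{eq:sim}
U_i^*\sim f_{u_i},\ \ u_i=[H_i'\delta^*_{j-1}]_1/3\quad(i\in I_j),\qquad\text{and set}\quad \delta^*_j=-9\sum_{i\in I_j}a_i\,(U_i^*-u_i/3).
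\end{equation}
In the main sample, set $S_i^*=0$ for treated units. For comparison units, draw a sign $S_i^*$ with mean $s^*(X_i)=[H_i'\delta_J^*]_1/3$. Carry out the whole step $L$ times independently, and call the results $(s^l,S^l)$, $l=1,\dots,L$.

\medskip\noindent\emph{Step 3: weights.} Let $\wh\omega$ be any function with values in $[0,1/\eps]$ computed from the pilot values of $(D,X)$. For Theorem \ref{th:rate}, $\wh\omega=0$ will do. Define
\[
\ell(X)=\wh\omega(X)+H'\wh\lambda,\qquad \wh\lambda=\En[(1-D)HH']^{-1}\,\En\big[\{D-(1-D)\wh\omega(X)\}H\big],
\]
\[
\wh\tau^\ell(U)=\En\big[\{D-(1-D)\ell(X)\}U\big]\big/\En[D].
\]
When the matrix is invertible, these weights balance $H$ exactly: $\wh\tau^\ell(H'\gamma)=0$ for every $\gamma$. With $\wh\omega=0$, $\wh\tau^\ell(\Delta Y)$ is the outcome regression DID estimator written as a weighted mean (Kline, 2011).

\medskip\noindent\emph{Step 4: correction.} Let $\Gamma=\wh\tau^B(S)-\wh\tau^\ell(S)$ and $\Gamma^l=\wh\tau^B(S^l)-\wh\tau^\ell(S^l)$. The estimator is
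\begin{equation}\label{eq:est}
\wh\tau^{dr}=\wh\tau^\ell(R)+3\thr{\Gamma},\qquad \thr{\Gamma}=\Gamma\cdot1\Big\{|\Gamma|>\max_{1\le l\le L}|\Gamma^l|\Big\}.
\end{equation}

\begin{theorem}\label{th:rate}
Let Assumptions \ref{as:basic}--\ref{as:lev} hold, and let $\mathcal A_n$ be any assignment model.

(a) Whatever the black box, $\wh\tau^\ell(\Delta Y)-\tau=O_p(n^{-1/2})$ on $\cL$, and
\[
\limsup_n\sup_{P\in\cL}P\big(\wh\tau^{dr}\ne\wh\tau^\ell(\Delta Y)\big)\le\frac1{L+1}.
\]

(b) If $\limsup_n\sup_{P\in\cM}P(|\wh\tau^B-\tau|>r_n)\le\alpha$, then
\[
\lim_{t\to\infty}\limsup_n\sup_{P\in\cM}P\big(|\wh\tau^{dr}-\tau|>6r_n+tn^{-1/2}\big)\le(L+1)\alpha .
\]

(c) Every rate $r_n\ge n^{-1/2}$ that is attainable on $\cM$ with $n$ observations is attainable on $\cL\cup\cM$ with $n+o(n)$ observations.
\end{theorem}

An estimator for $\cL\cup\cM$ is in particular an estimator for $\cM$. Hence, apart from the $o(n)$ extra observations, the hypothesis of part (c) is necessary as well as sufficient. The construction does not need to know $r_n$.

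\begin{remark}
A single least squares fit would not serve in Step 1. Its error has a law that depends on the unknown distribution of the outcomes, and an arbitrary black box may be sensitive to that dependence. Because $f_u$ is affine in $u$, the law of the draws in \eqref{eq:real} depends on the outcomes only through their conditional means. Under $\cL$, and as long as the clipping is inactive, the errors $\beta-\beta_j$ therefore follow the known Markov chain \eqref{eq:sim}, started at $\beta$. This chain forgets its starting point at a geometric rate.
\end{remark}

\subsection{Doubly robust inference and efficiency}

A normal limit requires a black box that has one.

\begin{assumption}\label{as:bb}
There are functions $g_P$, $P\in\cM$, with $\E[g_P(X)^4]$ uniformly bounded, such that uniformly on $\cM$:

(i) $\wh\tau^B-\tau=\En[\varphi(\Delta Y-g_P(X);\omega)]+o_p(n^{-1/2})$;

(ii) $\|g_P\|\to0$ along any sequence of laws with $\|m\|\to0$;

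(iii) the black box also returns fitted values $\wh g$ with $\|\wh g-g_P\|_n=o_p(1)$, and $\|\wh\omega-\omega\|=o_p(1)$.
\end{assumption}

The function $g_P$ need not equal $m$, and part (iii) imposes no rates. The expansion in Theorem 2 of SZ has the form (i), with $g_P$ a weighted linear projection of $m$. Nothing is assumed about $\wh\tau^B$, $\wh g$ or $\wh\omega$ outside $\cM$.

Let $\wh g$ and $\wh g^l$ be the fitted values returned on the inputs $S$ and $S^l$. Put $\thr{\wh g}=\wh g\cdot1\{\|\wh g\|_n>\max_l\|\wh g^l\|_n\}$ and
\[
\wh V=\En\Big[\Big(\{D-(1-D)\ell(X)\}R-3\{D-(1-D)\wh\omega(X)\}\thr{\wh g}(X)-D\wh\tau^{dr}\Big)^2\Big]\Big/\En[D]^2 .
\]
Let $t_n=\sqrt n(\wh\tau^{dr}-\tau)/\wh V^{1/2}$, and let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{th:wald}
Let Assumptions \ref{as:basic}--\ref{as:bb} hold, and consider laws with $\E[D\,\mathrm{Var}(\Delta Y\mid D,X)]\ge\eps$. For every fixed $L$:

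(a) $\sup_{P\in\cM}\sup_x|P(t_n\le x)-\Phi(x)|\to0$.

(b) $\limsup_n\sup_{P\in\cL}\sup_x|P(t_n\le x)-\Phi(x)|\le2/(L+1)$.

(c) On $\cL\cap\cM$, $\wh\tau^{dr}-\tau=\En[\eta^e]+o_p(n^{-1/2})$ and $\wh V=\E[(\eta^e)^2]+o_p(1)$.

\noindent If $L=L_n\to\infty$ slowly enough, (a) and (c) still hold and $t_n$ is asymptotically standard normal uniformly on $\cL\cup\cM$.
\end{theorem}

Thus the interval $\wh\tau^{dr}\pm z\,(\wh V/n)^{1/2}$ is DR for inference, and the estimator is locally efficient. These are the conclusions of Theorem 2 of SZ, now holding uniformly, with a general assignment model and almost $n$ regressors. How slowly $L_n$ must grow depends on the remainders in Assumption \ref{as:bb}. With $L$ fixed, part (b) bounds the error explicitly.

\subsection{Repeated cross-section data}

Suppose we observe $(Y,D,X,T)$, where $T$ indicates the second period. As in Assumption 1(b) of SZ, the law of $(D,X)$ is the same in both periods. Let $|Y|\le1$, let $\lambda=\PP(T=1)\in[\eps,1-\eps]$, and write $m_{d,t}(X)=\E[Y\mid D=d,T=t,X]$. The linear outcome model now says that $m_{0,1}(X)-m_{0,0}(X)=H'\beta$.

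Let $\bar T$ be the sample share of the second period, and let $n'$ be the pooled sample size. Reorder the data as follows. Draw $n'-\lceil n'^{2/3}\rceil$ independent Bernoulli$(\bar T)$ labels, and for each label take the next unused observation from that period. Let $\wh c(D,X)\in[-1,1]$ be either zero or a function fitted on $o(n')$ observations that are then set aside. Define
\[
\wt Y=\frac{T-\bar T}{\bar T(1-\bar T)}\,\{Y-\wh c(D,X)\}.
\]

\begin{corollary}\label{cor:rc}
Theorems \ref{th:rate} and \ref{th:wald} hold for repeated cross sections with $\wt Y$, rescaled to $[-1,1]$, in place of $\Delta Y$. The constants in Theorem \ref{th:rate}(b) change by the scale factor. If $\wh c$ is $L^2$-consistent for $(1-\lambda)m_{D,1}(X)+\lambda m_{D,0}(X)$, the variance in Theorem \ref{th:wald}(c) is asymptotically the repeated cross-section efficiency bound in Proposition 1(b) of SZ.
\end{corollary}

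\subsection{An arbitrary outcome model}

We return to panel data and exchange the roles of the two models. Let $\mathcal O_n$ be any set of laws of $(\Delta Y,X)$ given $D=0$. Let $\mathcal N_n$ consist of all laws that satisfy Assumption \ref{as:basic} and whose comparison group has its law in $\mathcal O_n$.

\begin{theorem}\label{th:reverse}
Let $\mathcal P_n$ be a set of laws satisfying Assumption \ref{as:basic} on which some estimator of the propensity score has $\|\wt p-p\|=O_p(n^{-1/2})$. Every rate $r_n\ge n^{-1/2}$ that is attainable on $\mathcal N_n$ with $n$ observations is attainable on $\mathcal P_n\cup\mathcal N_n$ with $10n$ observations.
\end{theorem}

The leading example of $\mathcal P_n$ is a regular logistic model of fixed dimension. So, as far as rates are concerned, either working model of SZ can be replaced by an arbitrary one.

\section{Two arbitrary working models}\label{sec:two}

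The results above might suggest that any two singly robust estimators can be merged. The next theorem shows that they cannot, even with polynomially more data.

\begin{theorem}\label{th:lower}
Let $0<a\le1/2$ and $0<c<1/10$, and put
\[
a^*=\max\Big\{\frac a2,\ \frac{15a-1}{14}\Big\}<a .
\]
For all large $n$ there are a covariate distribution, a finite set $\cG_n$ of propensity scores, and a finite set $\cF_n$ of outcome regressions with $\log|\cF_n|\le n^{1-a-c}$, with the following properties. Consider the laws that have this covariate distribution and satisfy Assumption \ref{as:basic}.

(a) With $n$ observations, the rate $n^{-a}$ is attainable on $\{p\in\cG_n\}$ and is attainable on $\{m\in\cF_n\}$.

(b) Every estimator based on $\lfloor n^{1+c}\rfloor$ observations satisfies
\[
\sup_{P:\ p\in\cG_n\text{ or }m\in\cF_n}P\Big(|\wh\tau-\tau|\ge\tfrac1{100}\,n^{-a^*-3c}\Big)\ge\frac12-o(1).
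\]
\end{theorem}

For $a=1/2$ we have $a^*=13/28$. When $c$ is small, each model thus permits $\sqrt n$-inference and their union does not. For $a\le1/8$, requiring double robustness halves the exponent, up to $3c$.

The construction rests on the following feature of small outcome models. A random subset of a rich family of regressions can be small enough to permit balancing, and yet generate data indistinguishable from those of the whole family. We pair such a subset with an assignment model in which unbiased weights can be built, although the data cannot verify that the model holds.

\begin{remark}\label{rem:slow}
Take $a=1/2$ and $c<1/42$. Then the propensity score cannot be estimated at rate $n^{-1/4}$ on $\cG_n$; see the end of Appendix \ref{app:lower}. Theorem \ref{th:rate} nevertheless makes this model doubly robust at rate $n^{-1/2}$ together with any linear outcome model that satisfies Assumption \ref{as:lev}.
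\end{remark}

\section{Concluding remarks}\label{sec:end}

Under overlap and bounded outcomes, a linear outcome model with $o(n/\log^2n)$ regressors and leverage $O(k)$ can be added to any assignment model without loss of rate. Under an asymptotic linearity condition, DR inference and local efficiency are retained too. A nonlinear outcome model of far smaller entropy need not have this property.

Several questions remain. We do not claim that the exponent $a^*$ is the worst possible, and Theorem \ref{th:lower} uses a known covariate distribution. Theorem \ref{th:reverse} gives rates but no limit distribution. Finally, the estimators are randomized, their constants have not been optimized, and we have not studied their finite-sample performance.

\appendix

\section{Proofs for Section \ref{sec:est}}

The procedure is unchanged if $H$ is replaced by $\Sigma^{-1/2}H$. We therefore take $\Sigma=I$, so that $|H|^2\le\kappa=\kappa_n$ and $\E[HH']\preceq I/\eps$. Let $\cD$ denote the values of $(D,X)$ in both samples. Let $\cI$ denote the pilot data together with all random draws in \eqref{eq:real} and \eqref{eq:sim}. The main sample is independent of $\cI$. The letter $C$ stands for constants that depend only on $\eps$.

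We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If $A_1,\dots,A_b$ are iid $k\times k$ matrices with mean $I$ and $0\preceq A_i\preceq\kappa I$, then for $0<t<1$,
\[
\PP\Big(\Big\|b^{-1}\sum_iA_i-I\Big\|_{op}>t\Big)\le2k\exp\{-bt^2/(3\kappa)\}.
\]
Since $k\le\kappa$ and $\kappa\log n=o(b)$, the matrices $b^{-1}\sum_{i\in I_j}H_iH_i'$, $j\le J$, and $\En[(1-D)HH']$ are all within $o_p(1)$ of $I$, simultaneously. We work on the $\cD$-measurable event that their eigenvalues lie in $[1/2,2]$. On this event,
\begin{equation}\label{eq:a}
\sum_{i\in I_j}a_iH_i'=I,\qquad\sum_{i\in I_j}a_ia_i'\preceq\frac2bI,\qquad|a_i|^2\le\frac{4\kappa}{b^2}.
\end{equation}

\begin{lemma}\label{lem:chain}
(a) Under Assumptions \ref{as:basic}--\ref{as:lev}, $\max_i|H_i'\delta_J^*|=o_p(1)$ and $\|s^*\|=o_p(1)$.

(b) On $\cL$, $\max_i|H_i'(\beta-\beta_J)|=o_p(1)$ and $\|m-\wt m\|=o_p(1)$. Moreover, the total variation distance between the laws of $(\cD,S)$ and $(\cD,S^*)$ tends to zero uniformly.
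\end{lemma}

\begin{proof}
Condition on $\cD$, and run \eqref{eq:sim} from any starting point. Given the past, $\delta_j^*$ is a sum of independent centered terms. By \eqref{eq:a} and Hoeffding's inequality, for $j\ge1$ and any unit $i$ in either sample,
\begin{equation}\label{eq:tail}
\PP(|H_i'\delta_j^*|>t\mid\cD)\le2\exp\{-bt^2/(324\kappa)\},\qquad\E[|\delta_j^*|^2\mid\cD]\le162k/b .
\end{equation}
A union bound gives $\max_{i}\max_{j\ge1}|H_i'\delta_j^*|=o_p(1)$. Also $\|s^*\|\le|\delta_J^*|/\sqrt\eps=o_p(1)$. This proves (a).

Now let $P\in\cL$. Then $|H'\beta|\le1$ almost surely and $|\beta|\le1$. Write $\delta_j=\beta-\beta_j$. Because $f_u$ is affine in $u$, given $\cD$ and the earlier batches, the variables $U_i$ in \eqref{eq:real} are independent with densities $f_{u_i}$, where $u_i=(H_i'\beta-[H_i'\beta_{j-1}]_2)/3$. If $|H_i'\delta_{j-1}|\le1$ for all $i\in I_j$, the clipping is inactive and $u_i=H_i'\delta_{j-1}/3$. In that case \eqref{eq:a} gives
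\[
\delta_j=\delta_{j-1}-9\sum_{i\in I_j}a_iU_i=-9\sum_{i\in I_j}a_i(U_i-u_i/3),
\]
which is the transition in \eqref{eq:sim}. Likewise, given $\cD$ and $\beta_J$, the signs $S_i$ of comparison units are independent with means $(H_i'\beta-[H_i'\beta_J]_2)/3$.

Realize three chains with common uniform variables, using quantile transforms. The first is $(\delta_j)$. The second, $(\delta_j^\circ)$, is \eqref{eq:sim} started at $\beta$. The third is $(\delta_j^*)$, started at zero. Realize the three resulting sign vectors with common uniforms too. By \eqref{eq:tail} and $|H'\beta|\le1$, with probability tending to one $|H_i'\delta_j^\circ|\le1$ for all $i$ and all $j\ge0$. On that event, induction gives $\delta_j=\delta_j^\circ$ for all $j$, and the first two sign vectors coincide. The first two claims of (b) now follow as in (a), since clipping can only move $H'\beta_J$ closer to $m(X)$.

It remains to compare $\delta^\circ$ with $\delta^*$. The distribution function of $f_u$ is $(y+1)/2+u(y^2-1)/4$. For $|u|\le1/3$, its derivative in $u$ is at most $1/4$ in absolute value, and its derivative in $y$ is at least $1/3$. Each quantile is therefore $1$-Lipschitz in $u$. Given the past, $\delta_j^\circ-\delta_j^*$ is again a sum of independent centered terms, so
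\[
\E\big[|\delta_j^\circ-\delta_j^*|^2\mid\cD,\text{past}\big]
\le81\sum_{i\in I_j}|a_i|^2\,\frac{\{H_i'(\delta_{j-1}^\circ-\delta_{j-1}^*)\}^2}{9}
\le\frac{72\kappa}b\,|\delta_{j-1}^\circ-\delta_{j-1}^*|^2 .
\]
Eventually $72\kappa/b\le e^{-3}$, and then $\E[|\delta_J^\circ-\delta_J^*|^2\mid\cD]\le n^{-3}$. The last two sign vectors therefore differ with probability at most $n\sqrt\kappa\,n^{-3/2}\to0$.
\end{proof}

Define $\lambda^*=\E[(1-D)\{\omega(X)-\wh\omega(X)\}H\mid\cI]$ and $\ell^*(X)=\wh\omega(X)+H'\lambda^*$.

\begin{lemma}\label{lem:weights}
Under Assumptions \ref{as:basic}--\ref{as:lev}, we have $|\ell^*|\le C\sqrt\kappa$, $\E[(1-D)\ell^{*2}\mid\cI]\le C$ and $\En[(1-D)(\ell-\ell^*)^2]=o_p(1)$. Suppose that, given $\cI$, the triples $(U_i,D_i,X_i)$ are iid, with $|U|\le6$ and $\E[U\mid D=0,X]=0$. Then
\[
\wh\tau^\ell(U)-\tau(U)=\En[\varphi(U;\ell^*)]+o_p(n^{-1/2})=O_p(n^{-1/2}).
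\]
If $\|\wh\omega-\omega\|=o_p(1)$, the last two assertions also hold with $\omega$ in place of $\ell^*$.
\end{lemma}

\begin{proof}
The function $H'\lambda^*$ is the projection of $\omega-\wh\omega$ on $H$ in the comparison group. Hence $|\lambda^*|\le1/\eps$ and $\E[(1-D)(\ell^*-\omega)^2\mid\cI]\le\|\wh\omega-\omega\|^2$. This gives the first two bounds. The vector $\En[\{D-(1-D)\wh\omega\}H]$ has conditional mean $\lambda^*$ and total variance at most $C\kappa/n$. Together with $\|\En[(1-D)HH']-I\|_{op}=o_p(1)$, this yields $|\wh\lambda-\lambda^*|=o_p(1)$ and the third bound.

Next,
\[
\wh\tau^\ell(U)-\tau(U)=\En\big[\{D-(1-D)\ell\}U-D\tau(U)\big]\big/\En[D].
\]
Given $\cI$ and $\cD$, the term $\En[(1-D)(\ell-\ell^*)U]$ has mean zero and variance $o_p(1/n)$. So $\ell$ may be replaced by $\ell^*$. The summands are then conditionally iid with mean zero and bounded variance, so $\En[D]$ may be replaced by $\E[D]$. If $\wh\omega$ is consistent, then $\En[(1-D)(\ell-\omega)^2]=o_p(1)$ by the projection bound, and the same argument applies to $\omega$.
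\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
(a) By Lemma \ref{lem:chain}(b), with probability tending to one $\wt m(X_i)=H_i'\beta_J$ throughout the main sample. Exact balance then gives
\begin{equation}\label{eq:lin}
\wh\tau^\ell(R)=\wh\tau^\ell(\Delta Y)=\wh\tau^\ell(\Delta Y-m(X)),
\end{equation}
and the right side is $\tau+O_p(n^{-1/2})$ by Lemma \ref{lem:weights}.

Given $\cD$, the vectors $S^1,\dots,S^L$ are iid and independent of $S$. By Lemma \ref{lem:chain}(b), at a cost $o(1)$ in total variation, $S$ may be replaced by a further independent copy of $S^1$. The weights $\ell$ depend only on $\cD$, and any randomization inside the black box is drawn afresh in each run. After the replacement, $(\Gamma,\Gamma^1,\dots,\Gamma^L)$ is therefore exchangeable. Hence $|\Gamma|$ is the strict maximum with probability at most $1/(L+1)+o(1)$.

(b) Given $\cI$, the data $(S_i,D_i,X_i)$ are iid from a law in $\cM$, because only the outcome has been changed. The same holds for each $S^l$. So, outside an event of probability at most $(L+1)\alpha+o(1)$,
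\[
|\wh\tau^B(S)-\tau(S)|\le r_n\qquad\text{and}\qquad|\wh\tau^B(S^l)-\tau(S^l)|\le r_n\ \text{ for all }l .
\]
Let $\wt\tau$ be the estimator \eqref{eq:est} without the threshold. Then
\begin{equation}\label{eq:unthr}
\wt\tau=\wh\tau^\ell(R-3S)+3\wh\tau^B(S),\qquad|\wh\tau^{dr}-\wt\tau|\le3\max_l|\Gamma^l| .
\end{equation}
Lemma \ref{lem:weights} applies to $U=R-3S$, and $\tau(R-3S)=\tau-3\tau(S)$. Thus $|\wt\tau-\tau|\le3r_n+O_p(n^{-1/2})$.

By Lemma \ref{lem:chain}(a), with probability tending to one each $s^l$ is linear in $H$ on the main sample. Then
\begin{equation}\label{eq:simbal}
\wh\tau^\ell(S^l)=\wh\tau^\ell(S^l-s^l(X)),
\end{equation}
and the right side is $\tau(S^l)+O_p(n^{-1/2})$ by Lemma \ref{lem:weights}. Hence $|\Gamma^l|\le r_n+O_p(n^{-1/2})$, and (b) follows from \eqref{eq:unthr}.

(c) Given a target error probability $\alpha_0$, choose $L$ with $1/(L+1)<\alpha_0/2$. Then choose a black box whose error exceeds a constant multiple of $r_n$ with limiting probability less than $\alpha_0/\{2(L+1)\}$. Apply (a) and (b).
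\end{proof}

\begin{proof}[Proof of Theorem \ref{th:wald}]
(a) Let $g$ and $g^l$ be the functions in Assumption \ref{as:bb} for the conditional laws, given $\cI$, of $(S,D,X)$ and $(S^l,D,X)$. By Lemma \ref{lem:chain}(a) and Assumption \ref{as:bb}(ii), $\|s^l\|+\|g^l\|=o_p(1)$. Subtract the expansion of \eqref{eq:simbal} given by Lemma \ref{lem:weights} from the expansion in Assumption \ref{as:bb}(i). This gives
\[
\Gamma^l=\En[\varphi(s^l(X)-g^l(X);\omega)]+o_p(n^{-1/2})=o_p(n^{-1/2}),
\]
since the summands have conditional mean zero and variance $o_p(1)$. By \eqref{eq:unthr}, Lemma \ref{lem:weights}, Assumption \ref{as:bb}(i) and the linearity of $\varphi$,
\begin{equation}\label{eq:exp}
\wh\tau^{dr}-\tau=\En[\eta]+o_p(n^{-1/2}),\qquad\eta=\varphi(R-3g(X);\omega).
\end{equation}
Given $\cI$, $\eta$ has mean zero and bounded fourth moment. Its variance is at least $\eps$, because it contains the component $D(\Delta Y-\E[\Delta Y\mid D,X])/\E[D]$, which is orthogonal to the rest. The Berry--Esseen theorem therefore applies uniformly.

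For the standard error, $\|\thr{\wh g}-\wh g\|_n\le\max_l\|\wh g^l\|_n=o_p(1)$. The expression squared in $\wh V$ differs from $\E[D]\eta$ by
\[
(1-D)(\omega-\ell)R-3\{D-(1-D)\wh\omega\}(\thr{\wh g}-g)+3(1-D)(\wh\omega-\omega)g-D(\wh\tau^{dr}-\tau).
\]
Each term has empirical $L^2$ norm $o_p(1)$. For the third, use the Cauchy--Schwarz inequality, the boundedness of $\wh\omega-\omega$, and the fourth moment of $g$. Hence $\wh V=\E[\eta^2\mid\cI]+o_p(1)$, which proves (a).

(b) The exchangeability argument for Theorem \ref{th:rate}(a) applies also to $\|\wh g\|_n$. So, outside an event of probability $2/(L+1)+o(1)$, both $\thr\Gamma$ and $\thr{\wh g}$ vanish. It suffices to show that the statistic computed with both set to zero is uniformly asymptotically standard normal.

By \eqref{eq:lin} and Lemma \ref{lem:weights}, its estimator equals $\tau+\En[\eta^*]+o_p(n^{-1/2})$, where $\eta^*=\varphi(\Delta Y-m(X);\ell^*)$. Given $\cI$, $\eta^*$ has mean zero and variance in $[\eps,C]$, and $|\eta^*|\le C\sqrt\kappa$. The Berry--Esseen error is thus at most $C\sqrt{\kappa/n}$, and the variance of $\En[\eta^{*2}]$ is at most $C\kappa/n$. Finally, $\max_i|\wt m(X_i)-m(X_i)|=o_p(1)$ by Lemma \ref{lem:chain}(b), and $\En[(1-D)(\ell-\ell^*)^2]=o_p(1)$. So its variance estimator equals $\En[\eta^{*2}]+o_p(1)$.

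(c) Here $\|m-\wt m\|=o_p(1)$. The comparison-group regression of $S$ is $(m-\wt m)/3$, so $\|g\|=o_p(1)$ by Assumption \ref{as:bb}(ii). Thus $\eta-\eta^e$ has conditional mean zero and second moment $o_p(1)$, and (c) follows from \eqref{eq:exp}. The final claim follows from the results for fixed $L$ by a diagonal argument.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rc}]
Condition on the period indicators and on $\wh c$. With probability tending to one, $\bar T\in[\eps/2,1-\eps/2]$, so that $|\wt Y|\le4/\eps$. By Chebyshev's inequality, with probability tending to one neither period runs out of observations. Up to an event of vanishing probability, the reordered data are therefore iid, with $T$ independent of $(D,X)$ and $\PP(T=1)=\bar T$. Hence $\E[\wt Y\mid D,X]=m_{D,1}(X)-m_{D,0}(X)$, and $\tau(\wt Y)$ is the ATT. The two theorems apply because they are uniform.

If $\wh c$ is consistent, then $\wt Y-\E[\wt Y\mid D,X]$ is within $o_p(1)$ in $L^2$ of
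\[
\frac T{\bar T}\{Y-m_{D,1}(X)\}-\frac{1-T}{1-\bar T}\{Y-m_{D,0}(X)\}.
\]
Substituting this in $\eta^e$ gives the influence function in Proposition 1(b) of SZ, with $\bar T$ for $\lambda$. Since $\bar T-\lambda=o_p(1)$, the variances agree in the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:reverse}]
Compute $\wt p$ from $n$ observations, clip it to $[0,1-\eps]$, and condition on it. Put $\wt\omega=\wt p/(1-\wt p)$. From now on, $\En$ averages over the other $9n$ units. Assign each of them to group A or group B by a fair coin. In group B, draw a sign $S_i$ with mean $(\eps/2)\{D_i-(1-D_i)\wt\omega(X_i)\}$. Given $X_i$, its mean is
\[
s(X_i)=\frac{\eps\{p(X_i)-\wt p(X_i)\}}{2\{1-\wt p(X_i)\}},\qquad|s|\le|p-\wt p|/2 .
\]
Form a synthetic sample. Its comparison units are the units of group A with $D_i=0$, with their outcomes. Its treated units are the units of group B with $S_i=1$, with outcome zero.

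A unit is retained with probability at least $1/8$, so at least $n$ are retained with probability tending to one. The retained units are iid, and their comparison group has the original law. Their treated share is at least $1/5$. Their propensity odds are $(1+s)/\{2(1-p)\}\le3/(4\eps)$. As $\eps\le1/5$, Assumption \ref{as:basic} holds for them. Their ATT is $-\E[m(1+s)]/\E[1+s]$.

Let $\wh\tau^B$ now be a black box for $\mathcal N_n$, applied to the first $n$ retained units, and set it to zero if there are fewer. Put $\Psi(S)=-(1+\bar S)\wh\tau^B$, where $\bar S$ is the mean of the signs. Let $S^0,\dots,S^L$ be independent vectors of fair signs. Put $\Gamma=\Psi(S)-\Psi(S^0)$ and $\Gamma^l=\Psi(S^l)-\Psi(S^0)$ for $1\le l\le L$. With $\thr\Gamma$ as in \eqref{eq:est}, define
\[
\wh\tau=\Big(\En\big[\{D-(1-D)\wt\omega(X)\}\Delta Y\big]-\frac2\eps\thr\Gamma\Big)\Big/\En[D].
\]
The sample mean in the numerator equals $\tau\E[D]+(2/\eps)\E[ms]+O_p(n^{-1/2})$.

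Suppose $P\in\mathcal N_n$ and the black box errs by more than $r$ with probability at most $\alpha$. The synthetic laws belong to $\mathcal N_n$, including those built from fair signs, for which $s=0$. Outside an event of probability $(L+2)\alpha+o(1)$, both $|\Gamma-\E[ms]|$ and $\max_l|\Gamma^l|$ are at most $4r+O_p(n^{-1/2})$. Then $|\wh\tau-\tau|\le Cr+O_p(n^{-1/2})$.

Suppose instead that $P\in\mathcal P_n$. Then $\E[ms]=O_p(n^{-1/2})$ and $\sum_is(X_i)^2=O_p(1)$. Condition on the coins, all covariates and the data of group A. The likelihood ratio of $S$ with respect to fair signs has second moment $\prod_i\{1+s(X_i)^2\}$. If $S$ were fair, exchangeability would give $\thr\Gamma\ne0$ with probability at most $1/(L+1)$. By the Cauchy--Schwarz inequality, for every $t$,
\[
P(\thr\Gamma\ne0)\le P\Big(\sum_is(X_i)^2>t\Big)+\Big(\frac{e^t}{L+1}\Big)^{1/2}.
\]
On the complementary event, $\wh\tau-\tau=O_p(n^{-1/2})$. Choose $t$ large, then $L$ large, and then $\alpha$ small.
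\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

\subsection{The models}

Let $d=\max\{0,(8a-1)/7\}$. Then $a^*=(a+d)/2$, $d<a$, $2d\ge3a-1$ and $3d\ge4a-1$. Set
\[
r=n^{-a},\quad N=\lfloor n^{1+c}\rfloor,\quad q=n^{-d-3c},\quad q_0=n^{-a-3c},\quad\rho=\sqrt{q_0/q},\quad\nu=\big\lceil n^{3/2}rq_0/\sqrt q\big\rceil .
\]
Thus $\rho\to0$, $\nu\to\infty$ and $q\rho=n^{-a^*-3c}$. Comparing exponents gives
\begin{equation}\label{eq:exps}
\frac{q^2}{nq_0}\le r^2,\qquad\frac{Nq}\nu\le n^{-c/2},\qquad\frac{N^4q^2q_0^2}{\nu^3}\le n^{-7c/2}.
\end{equation}
These use, in order, $2d\ge3a-1$, $3d\ge4a-1$ and $7d\ge8a-1$.

Let $\cV=\cV_1\cup\cV_2$ be the vertices of a complete bipartite graph with $\nu$ vertices on each side. The covariate is a uniform vertex with probability $q_0$ and a uniform edge with probability $q$. Otherwise it is a fixed point $\circ$. The set $\cG_n$ consists of the functions $p_z$, $z\in\{-1,1\}^\cV$, given by
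\[
p_z(\circ)=\tfrac12,\qquad p_z(v)=\tfrac12\big(1+\tfrac12z_v\big),\qquad p_z(u,v)=\tfrac12\big(1+\tfrac18z_uz_v\big).
\]
For $w\in\{-1,1\}^\cV$, let $m_w(u,v)=\rho w_uw_v$ on edges and $m_w=0$ elsewhere. The set $\cF_n$ consists of $M=\lfloor\exp(n^{1-a-c})\rfloor$ of these functions, possibly with repetitions. They are chosen below.

\subsection{Proof of part (a)}

\emph{The outcome model.} We use minimax balancing weights, as in Hirshberg and Wager (2021). Using only the values of $(D,X)$, choose weights $\ell_i\in[0,1/\eps]$ that minimize
\[
\max_{f\in\cF_n}\big|\En[\{D-(1-D)\ell\}f(X)]\big| .
\]
Consider the candidate $\ell_i=\omega(X_i)$. Given the covariates, the summands are then independent, centered, and bounded by $\eps^{-1}\rho\,1\{X_i\text{ is an edge}\}$. The maximal inequality for sub-Gaussian variables bounds the expected maximum by $C\{q\rho^2\log(2M)/n\}^{1/2}\le Cr$. Hence, for the minimizing weights, $\wh\tau^\ell(m(X))=O_p(r)$ whenever $m\in\cF_n$. The weights are bounded and do not depend on outcomes, so $\wh\tau^\ell(\Delta Y-m(X))=\tau+O_p(n^{-1/2})$. Adding the two gives $\wh\tau^\ell(\Delta Y)=\tau+O_p(r)$.

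\emph{The propensity score model.} Split the sample into three parts of size $n_1=\lfloor n/3\rfloor$. For $v\in\cV_j$, $j=1,2$, let
\[
\wh z_v=\frac{2\nu}{q_0n_1}\sum_{i\in\text{part }j}1\{X_i=v\}(4D_i-2).
\]
The error vectors $e_j=(\wh z_v-z_v)_{v\in\cV_j}$ are independent and centered. Their covariance matrices are at most $\sigma^2I$, where $\sigma^2=8\nu/(q_0n_1)$. Note that $\sigma^2\asymp r\sqrt{n/q}\ge1$ and $\sigma^2/\nu\to0$.

On edges, $\omega(u,v)=c_0+c_1z_uz_v$ with $c_0=65/63$ and $c_1=16/63$. Put $\wh\omega(u,v)=c_0+c_1\wh z_u\wh z_v$ on edges and $\wh\omega=1$ elsewhere. Estimate $\tau\E[D]$ by the mean of $\{D-(1-D)\wh\omega(X)\}\Delta Y$ over part 3.

Given parts 1 and 2, the variance of this mean has expectation at most $C(1+q\sigma^4)/n\le Cr^2$. The vertices contribute a bias of at most $Cq_0\le Cr$. The edges contribute a bias
\[
-c_1\big(e_1'Gz_2+z_1'Ge_2+e_1'Ge_2\big),
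\]
where $z_j$ is the restriction of $z$ to $\cV_j$ and $G_{uv}=\E[(1-D)\Delta Y\,1\{X=(u,v)\}]$. Since $|G_{uv}|\le q/\nu^2$, the second moment of this bias is at most
\[
C\big(\sigma^2q^2/\nu+\sigma^4q^2/\nu^2\big)\le Cq^2/(nq_0)\le Cr^2,
\]
by \eqref{eq:exps}. Dividing by the treated share gives an estimator of $\tau$ with error $O_p(r)$.

\subsection{Proof of part (b)}

\emph{Two priors.} At each vertex independently, draw independent fair signs $y_v$ and $w_v$. Let $z_v$ equal $y_v$ or $w_v$, with probability $1/2$ each. The variables $z_v$, $y_v$, $w_v$ and $y_vw_v$ have mean zero, and
\begin{equation}\label{eq:cond}
\E[y_v\mid z_v]=\E[w_v\mid z_v]=z_v/2,\qquad\E[y_vw_v\mid z_v]=0 .
\end{equation}
Treated units have $\Delta Y=0$. Comparison units have $\Delta Y\in\{-1,1\}$ with mean $m(X)$. Away from the edges, both priors set $p=p_z$ and $m=0$.

On an edge $e=(u,v)$, write $p(e)=(1+A_e)/2$ and $B_e=(1-A_e)m(e)$. The two priors are
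\begin{align*}
\Pi_\cG:&\quad A_e=z_uz_v/8,&&B_e=\rho w_uw_v,\\
\Pi_0:&\quad A_e=y_uy_v/2,&&B_e=\rho\,(w_uw_v-y_uw_u\,y_vw_v/2).
\end{align*}
For large $n$, both are supported on laws that satisfy Assumption \ref{as:basic}. Under $\Pi_\cG$ we have $p\in\cG_n$. Under $\Pi_0$ we have $m=m_w$.

In both cases $\tau=-\E[pm]/\E[p]$ and $1/4\le\E[p]\le1$. Under $\Pi_0$, $pm=(\rho/2)(1+y_uy_v/2)w_uw_v$ on edges. Under $\Pi_\cG$, $pm=(\rho/2)(c_0+c_1z_uz_v)w_uw_v$. Apply the law of large numbers on each side of the graph. It gives $\E[pm]=o_p(q\rho)$ under $\Pi_0$, and $\E[pm]=q\rho\{c_1/8+o_p(1)\}$ under $\Pi_\cG$. Since $c_1/8=2/63>1/40$,
\begin{equation}\label{eq:sep}
\Pi_0(|\tau|>q\rho/200)\to0,\qquad\Pi_\cG(|\tau|<q\rho/40)\to0 .
\end{equation}

\emph{The priors generate nearly the same data.} The sampled edges form a multigraph. Call a vertex \emph{marked} if it equals some $X_i$. Call the covariates \emph{good} if the multigraph has no cycle, a repeated edge counting as a cycle, and no path of two or more edges joins two marked vertices.

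Let $\mu=Nq/\nu$. The expected number of cycles with $2j$ edges is at most $\mu^{2j}$. The expected number of paths with $j$ edges and marked ends is at most $\nu(Nq_0/\nu)^2\mu^j$. Sum these bounds over $j\ge1$ and $j\ge2$, respectively. By \eqref{eq:exps}, the covariates are good with probability tending to one.

Fix good covariates, and condition on $z_v$ at the marked vertices. The observations away from the edges then have the same law under both priors, and they are independent of the edge observations. Relative to the law with $A_e=B_e=0$, observation $i$ on edge $e$ has likelihood ratio $1+\xi_i$, where
\[
\xi_i=A_e(2D_i-1)+B_e(1-D_i)\Delta Y_i .
\]
The mixture likelihood ratio is $\sum_F\E\prod_{i\in F}\xi_i$. The sum runs over sets $F$ of sampled edges, and the expectation is over the vertex variables.

Each $\xi_i$ is a linear combination of products of one centered variable at each end of its edge. A term therefore vanishes if the forest $F$ has an unmarked leaf. If all leaves are marked, every component of $F$ is a single edge, because a larger tree has two leaves joined by a path of two or more edges. The expectation then factorizes over these disjoint edges. By \eqref{eq:cond}, under both priors,
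\[
\E[A_e\mid z_u,z_v]=z_uz_v/8,\qquad\E[B_e\mid z_u,z_v]=\rho z_uz_v/4 .
\]
So the two mixtures agree exactly on good covariates. Their total variation distance tends to zero.

\emph{Reducing the outcome model.} Let $Z$ denote the $N$ observations under $\Pi_0$. Let $Q$ be their law, and $Q_w$ their law given $w$. We first bound the mutual information $I(w;Z)$.

The vector $w$ is independent of $y$ and of the covariates, so we may condition on both. Revealing $z_v$ at the marked vertices then gives at most $Nq_0\log2$ nats on average. The only further observations that depend on $w$ are the comparison outcomes on edges. They are conditionally independent, and each has Kullback--Leibler divergence at most $\rho^2$ from a fair sign. Hence
\[
I(w;Z)\le Nq_0\log2+Nq\rho^2\le2n^{1-a-2c}=o(\log M).
\]

Draw $w^1,\dots,w^M$ independently and uniformly. Let $\Pi_\cF$ be $\Pi_0$ with $w$ drawn uniformly from this list, and with $(y,z)$ given $w$ drawn as before. Write $h_w=dQ_w/dQ$, and split it as
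\[
h_w=h_w1\{h_w\le\sqrt M\}+h_w1\{h_w>\sqrt M\}.
\]
The average of the first part over the list has variance, integrated against $Q$, at most $M^{-1/2}$. The second part has mean $\PP(\log h_w(Z)>\frac12\log M)$, computed under the joint law of $(w,Z)$. The variable $\log h_w(Z)$ has mean $I(w;Z)$, and its negative part has mean at most one. By Markov's inequality,
\[
\E\,\mathrm{TV}\Big(\frac1M\sum_{j=1}^MQ_{w^j},\,Q\Big)\le\frac12M^{-1/4}+\frac{2\{I(w;Z)+1\}}{\log M}\to0 .
\]
The mean of $\Pi_\cF(|\tau|>q\rho/200)$ over the list equals the first probability in \eqref{eq:sep}. We can therefore fix lists along which both quantities tend to zero. Take $\cF_n=\{m_{w^1},\dots,m_{w^M}\}$.

Now $\Pi_\cF$ is supported on $\{m\in\cF_n\}$, and $\Pi_\cG$ is supported on $\{p\in\cG_n\}$. Their data distributions are at total variation distance $o(1)$. Given an estimator, decide for $\Pi_\cG$ when $|\wh\tau|\ge3q\rho/200$. Except with probability $o(1)$, this test can err only if $|\wh\tau-\tau|\ge q\rho/100$. Its two error probabilities sum to at least $1-o(1)$. This proves (b). \qed

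\medskip\noindent\emph{Proof of Remark \ref{rem:slow}.} Take $m=0$, and let $z$ be uniform. We have $nq/\nu\to0$ and $nq_0/\nu\to0$. So, with probability tending to one, all but a vanishing fraction of the vertices appear in no observation. Their signs are independent of the data. Any estimator of $p$ therefore has $L^2$ error at least a constant times $\sqrt q$, with posterior probability at least $1/2$. To see this, flip the unobserved signs in $\cV_1$. This preserves the posterior and moves $p$ by order $\sqrt q$. Finally, for $a=1/2$ we have $\sqrt q=n^{-3/14-3c/2}$, which is of larger order than $n^{-1/4}$ when $c<1/42$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Benkeser, D., Carone, M., van der Laan, M. J., and Gilbert, P. B. (2017). Doubly robust nonparametric inference on the average treatment effect. \emph{Biometrika} 104, 863--880.

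Bonvini, M., Kennedy, E. H., Dukes, O., and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

Cai, T. T., and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Annals of Statistics} 32, 552--576.

Chen, X., Liu, L., and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Cuff, P. (2013). Distributed channel synthesis. \emph{IEEE Transactions on Information Theory} 59, 7071--7096.

Diaconis, P., and Freedman, D. (1999). Iterated random functions. \emph{SIAM Review} 41, 45--76.

Dwass, M. (1957). Modified randomization tests for nonparametric hypotheses. \emph{Annals of Mathematical Statistics} 28, 181--187.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

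Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hausman, J. A. (1978). Specification tests in econometrics. \emph{Econometrica} 46, 1251--1271.

Hirshberg, D. A., and Wager, S. (2021). Augmented minimax linear estimation. \emph{Annals of Statistics} 49, 3206--3227.

Hu, H., and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Kline, P. (2011). Oaxaca--Blinder as a reweighting estimator. \emph{American Economic Review} 101(3), 532--537.

Liu, L., Wang, X., and Wang, Y. (2023). Root-$n$ consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

Ning, Y., Peng, S., and Tao, J. (2020). Doubly robust semiparametric difference-in-differences estimators with high-dimensional data. arXiv:2009.03151.

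Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.

Sant'Anna, P. H. C., and Zhao, J. (2020). Doubly robust difference-in-differences estimators. \emph{Journal of Econometrics} 219, 101--122. arXiv:1812.01723.

Shah, R. D., and B\"uhlmann, P. (2018). Goodness-of-fit tests for high dimensional linear models. \emph{Journal of the Royal Statistical Society, Series B} 80, 113--135.

Smucler, E., Rotnitzky, A., and Robins, J. M. (2019). A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts. arXiv:1904.03737.

Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. \emph{Annals of Statistics} 48, 811--837.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 389--434.

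van der Laan, L., Luedtke, A., and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

Vermeulen, K., and Vansteelandt, S. (2015). Bias-reduced doubly robust estimation. \emph{Journal of the American Statistical Association} 110, 1024--1036.

Wyner, A. D. (1975). The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory} 21, 163--179.

\endgroup

\end{document}
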